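\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent{\bfseries #1.}}

\title{The Cost of the Product Rule for Gaussian PSD Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gaussian positive semi-definite (PSD) models are closed under multiplication, but the exact product of $n$ models with $t$ base points each uses $t^n$ base points. Rudi and Ciliberto proposed to compress products, and showed that about $t$ points are enough for two models returned by their estimator. We study how far this extends to arbitrary models on $\R^d$. When $n\le d$, essentially nothing can be saved: accuracy $\eps$ may require $(1-\eps^2)t^n$ base points, even if all parameters of the new model are free. In particular, two models in the plane can require order $t^2$ points. On the line, $O(nt\log(nt/\eps))$ points always suffice, whatever the parameters of the factors, and this is optimal up to the logarithm. For fixed $d\le n$ the worst case lies between $(nt)^d$ and $(nt)^{2d}$, up to constants and logarithms of $nt$, $1/\eps$ and the precision. The cost of the product rule is therefore exponential in the number of variables and polynomial in the number of factors.
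\end{abstract}

\section{Introduction}

Probabilistic inference consists largely of multiplying densities and integrating variables out. Rudi and Ciliberto \cite{RC} showed that the Gaussian version of the PSD models of \cite{MBR} supports both operations in closed form, while approximating smooth densities concisely. The two operations have different prices. Marginalization preserves the number of base points, whereas multiplication multiplies the numbers of base points of the factors.

The remedy offered in \cite{RC} is a Nystr\"om compression. Its Sec.~2.2 announces that the product of two models with $t$ base points can be approximated with $O(t\operatorname{polylog}(1/\eps))$ points. Its Sec.~3.3 derives this for models whose $t$ points already fill the domain at the scale of the kernel. Controlling the growth of products in large graphical models is the first of its future directions. The later filtering algorithm of \cite{CCGR} multiplies exactly, and its size is the product of the sizes of its two kernels.

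The same growth is familiar for Gaussian mixtures, where it is handled by sampling \cite{ISFW} or numerical reduction \cite{BMY}; bounds on the order needed to approximate a general mixture are given in \cite{MWY}. PSD models add a difficulty, because their terms can cancel. A cluster of $t$ base points on the line can imitate a Gaussian times the square of any polynomial of degree $t-1$. An upper bound thus cannot discard terms according to their weights, and a lower bound cannot assume that a base point accounts for only one bump. In this work we prove bounds in both directions that allow arbitrary cancellation.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
 & \bfseries Lower bound (Thm.~\ref{thm:lower}) & \bfseries Upper bound\\
\midrule
$n\le d$ & $(1-\eps^2)\,t^n$ & $t^n$ \quad (exact product \cite{RC})\\[0.3em]
$d=1$ & $\Omega(nt)$ & $O(nt\log(nt/\eps))$ \quad (Thm.~\ref{thm:line})\\[0.3em]
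$n\ge d$ & $\Omega((nt)^d)$ & $\widetilde O((nt)^{2d})$ \quad (Thm.~\ref{thm:fixed})\\[0.3em]
$n\ge d$ fixed, mixtures & $\Omega(t^d)$ & $\widetilde O(t^d)$ \quad (Thm.~\ref{thm:fixed})
\end{tabular}
\caption{Worst-case number of base points needed to approximate the normalized product of $n$ models on $\R^d$ with $t$ base points each, for $\eps\le1/2$. Constants may depend on $d$, and $\widetilde O$ hides powers of logarithms of $nt$, $1/\eps$ and the precision.}
\label{tab}
\end{table}

\paragraph{Contributions} We prove the following.
\begin{enumerate}[label={\em\roman*)},itemsep=0em]
\item An inequality that limits how close a PSD model with $m$ base points can be to a given density, and that tensorizes (Sec.~\ref{sec:ineq}).
\item Products of at most $d$ models can be incompressible. For two factors in the plane this also holds under the error criterion of \cite{RC} (Sec.~\ref{sec:examples}).
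\item Products of any number of models have nearly linear size on the line and polynomial size in fixed dimension, with no dependence on the coefficients (Sec.~\ref{sec:upper}).
\item The joint law of $d$ variables driven by any fixed non-Gaussian noise needs exponentially many base points (Sec.~\ref{sec:app}).
\end{enumerate}

\paragraph{Summary of the results and their sources} Table~\ref{tab} collects the bounds. For two factors they give the answer in every dimension, up to one logarithm when $d=1$. For $n>d\ge2$ a factor of two remains in the exponent for general models.

Our lower bounds rotate the model together with an independent Gaussian. This rotation underlies the Kac--Bernstein theorem \cite{KLR}. In quantum optics it is the beam splitter, which turns the number of coherent states in a superposition into a Schmidt rank \cite{VS}. We combine it with a normalization familiar from PSD rank \cite{LWW}. The closest lower bounds we know are the recent ones on coherent state rank \cite{CCh,RS} and Gaussian rank \cite{WWLL}. In particular, \cite{WWLL} gives an exponential bound for tensor powers of every pure non-Gaussian state, and allows each term its own covariance, which we do not. Those results concern a prescribed wave function. Here only the density is prescribed and the coefficient matrix has arbitrary rank, so they do not apply directly.

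Our upper bounds use a vector-valued form of the classical bound on the variation of the argument of an exponential sum (see \cite{V}), Nazarov's version of Tur\'an's lemma \cite{N}, and a count of linear regions from \cite{MRZ}. We are not aware of an earlier compression bound for products of PSD models that is independent of their coefficients.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $z\cdot z'=\sum_j z_jz'_j$, and $\langle\cdot,\cdot\rangle$ for the Hermitian product. The norms $\|\cdot\|_r$ and $\|\cdot\|$ are the $L^r$ and operator norms, $D(z,r)\subset\CC$ is an open disk, and $U_+=\max(U,0)$. Constants $C$ are absolute, and $c_d,C_d>0$ depend only on $d$; all may change from line to line. Throughout, $n\ge1$ is the number of factors, $t\ge2$ is the number of base points of each, $T=nt$, and $\eps\in(0,1)$.

\section{Products of PSD Models}

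Let $k_\eta(x,x')=e^{-(x-x')^\top\diag(\eta)(x-x')}$. A \emph{Gaussian PSD model} with base points $x_1,\dots,x_m\in\R^d$, precision $\eta\in(0,\infty)^d$ and positive semi-definite coefficient matrix $A$ is the function $q(x)=\sum_{i,j}A_{ij}k_\eta(x_i,x)k_\eta(x_j,x)$. We call it a \emph{PSD density} if it integrates to one, and a \emph{mixture} if $A$ is diagonal. Writing $A$ as a Gram matrix shows that PSD models are exactly the functions
\begin{equation}\label{eq:form}
q(x)=|g(x)|^2e^{-x^\top Hx},\qquad g(x)=\sum_{i=1}^m a_ie^{\la_i\cdot x},\qquad H=2\diag(\eta),\quad \la_i=Hx_i,
\end{equation}
with real vectors $a_i$. For mixtures the $a_i$ are orthogonal. Multiplying models amounts to tensoring the exponential sums $g$ and adding the matrices $H$.

The compression theorem \cite[Thm.~8]{RC} replaces a model $p$ with $m$ base points by a model $\tilde p$ with
\begin{equation}\label{eq:RC}
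|p(x)-\tilde p(x)|\le\eps^2+\eps\sqrt{p(x)}\qquad\text{for all }x\in[-1,1]^d.
\end{equation}
It uses about $(\eta_+^{1/2}\log(\|A\|m/\eps))^d$ points, where $\eta_+=\max(1,\eta_1,\dots,\eta_d)$. Criterion \eqref{eq:RC} compares square roots. Since Bayes' rule normalizes the product, we will compare square roots after normalization.

\begin{definition}[Size of a density]
The affinity of two densities on $\R^d$ is $B(p,q)=\int\sqrt{pq}$. We denote by $\size_\eps(p)$ the least number of base points of a PSD density $q$ with $B(p,q)^2\ge1-\eps^2$.
\end{definition}

The base points, coefficients and precision of $q$ are all free. Our results translate to total variation through $1-B\le\mathrm{TV}\le\sqrt{1-B^2}$.

\section{Limits of compression}

We first isolate a constraint that every PSD model obeys, and then build products that violate it for all small models.

\subsection{An inequality for Gaussian PSD models}\label{sec:ineq}

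For $x,y\in\R^d$ put $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. Given $\psi,h\in L^2(\R^d)$, let $K_{\psi,h}$ be the integral operator on $L^2(\R^d)$ with kernel $(u,v)\mapsto\psi(x)h(y)$. Its Hilbert--Schmidt norm is $\|\psi\|_2\|h\|_2$. For a density $p$ define
\[
\kappa(p)=\sup\big\{\|K_{\sqrt p,h}\|^2:\ h\text{ log-concave},\ \|h\|_2=1\big\}\in(0,1].
\]
This number measures how close to independent $X+Y$ and $X-Y$ can be, when $X\sim p$ and $Y\sim h^2$ are independent.

\begin{theorem}[Affinity with a PSD model]\label{thm:ineq}
Let $p$ be any density on $\R^d$. Every PSD density $q$ with $m$ base points satisfies
\[
B(p,q)^2\le m\,\kappa(p).
\]
Moreover, for $Q=[-1,1]^d$, every PSD model $q$ with $m$ base points satisfies
\begin{equation}\label{eq:local}
\Big(\int_{Q/2}\sqrt{pq}\Big)^2\le2^d\,m\,\kappa(p)\int_Qq .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:ineq}, also covers non-diagonal precision matrices. The theorem is useful for products because $\kappa$ can be bounded one variable at a time.

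\begin{proposition}[Properties of $\kappa$]\label{prop:kappa}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0em,topsep=0.2em]
\item $\kappa$ is invariant under invertible affine changes of variables.
\item If $p(x_1,x_2)=p_1(x_1)p_2(x_2|x_1)$, then $\kappa(p)\le\kappa(p_1)\sup_{x_1}\kappa(p_2(\cdot|x_1))$.
\item If $w$ is a non-Gaussian density on $\R$, then $\kappa(w)<1$.
\item If $w$ is the uniform mixture of $N$ unit-variance Gaussians on $\R$ whose means are at least $\Delta\ge1$ apart, then $\kappa(w)\le N^{-1}\big(1+3Ne^{-\Delta/(128N^2)}\big)^2$.
\end{enumerate}
\end{proposition}

These properties are proved in Appendix~\ref{app:kappa}.

\subsection{Incompressible products}\label{sec:examples}

\begin{theorem}[Lower bound for the product rule]\label{thm:lower}
Let $\delta\in(0,1)$, let $n=n_1+\dots+n_d$ with integers $n_s\ge0$, and put $N=\prod_{s=1}^d(1+n_s(t-1))$. There are mixtures $p_1,\dots,p_n$, each with $t$ base points in $[-1,1]^d$ and the same isotropic precision $\tau\le CT^6\log^2(2dT/\delta)$, such that the density $p\propto p_1\cdots p_n$ satisfies
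\[
B(p,q)^2\le(1+\delta)\,\frac mN
\]
for every $m$ and every PSD density $q$ with $m$ base points. Hence $\size_\eps(p)\ge(1-\eps^2)N/(1+\delta)$. One can take $N=t^n$ when $n\le d$, and $N\ge\max\{t^d,(T/4d)^d\}$ when $n\ge d$.
\end{theorem}

Appendix~\ref{app:examples} contains the construction. When $n\le d$ the bound is sharp, up to $1+\delta$, for every $m\le t^n$: keeping the $m$ heaviest components of $p$ already gives $B^2\ge m/t^n$. On these examples, moving the base points, changing the precision and using negative weights gain essentially nothing over pruning.

One might suspect that the result depends on a tiny normalizing constant, or on measuring the error outside the cube. The next example, proved in the same appendix, has neither feature. Its factors are anisotropic.

\begin{theorem}[Two factors in the plane]\label{thm:plane}
For every $t\ge2$ there are mixture densities $p_1,p_2$ on $\R^2$, each with $t$ base points in $Q=[-1,1]^2$, with the following properties. Their precisions and coefficients are bounded by a polynomial in $t$, and $\int p_1p_2\ge1/7$. Every PSD model $\tilde p$ with $\|p_1p_2-\tilde p\|_{L^1(Q)}\le1/28$ has at least $t^2/10$ base points. This applies in particular when \eqref{eq:RC} holds for $p=p_1p_2$ and $\eps=1/30$.
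\end{theorem}

\begin{remark}[Relation with Nystr\"om compression]
Thm.~\ref{thm:plane} is consistent with \cite[Thm.~8]{RC} and with its application to learned models, for which $t\approx\eta_+^{d/2}$. It shows that no compression method can extend the bound $O(t\operatorname{polylog}(1/\eps))$ to all pairs of models.
\end{remark}

\section{Compression of long products}\label{sec:upper}

In Thm.~\ref{thm:lower} the multiplicative growth stops once the factors outnumber the variables. We now show that this happens for all PSD models.

\subsection{Products on the line}

\begin{theorem}[Sizes add in dimension one]\label{thm:line}
Let $p_1,\dots,p_n$ be non-zero PSD models on $\R$ with $t$ base points each, and let $p\propto p_1\cdots p_n$ be a density. Then
\[
\size_\eps(p)\le C\,nt\,\log\frac{2nt}{\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:line}. The constant is absolute, so the bound involves neither the coefficients, the precisions, the base points nor the normalizing constant. By Thm.~\ref{thm:lower}, it is optimal up to the logarithm.

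For mixtures there is a simple explanation. In each factor the dominant component changes at most $t-1$ times along the line, and these changes add under multiplication. With cancellation there may be no dominant component. We use instead the length of the curve $x\mapsto g(x+iy)/|g(x+iy)|$ on the unit sphere. It is at most $\pi(t-1)$ by Descartes' rule of signs, and it is subadditive under tensor products. We show that each separated bump of $p$, and each region of fast oscillation, uses up a share of this length.

\subsection{Products in fixed dimension}

\begin{theorem}[Polynomial size]\label{thm:fixed}
Let $p_1,\dots,p_n$ be non-zero PSD models on $\R^d$, each with $t$ base points in $[-1,1]^d$ and precision entries at most $\eta_+$, where $\eta_+\ge1$. Let $p\propto p_1\cdots p_n$ be a density. Then
\[
\size_\eps(p)\le C_d\,(nt)^d\Big(nt\log(2nt\,\eta_+)+\log\frac1\eps\Big)^d .
\]
If the factors are mixtures, then $\size_\eps(p)\le C_d(nt)^d(n\log t+\log\frac1\eps)^d$ for arbitrary base points and precisions.
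\end{theorem}

Appendix~\ref{app:fixed} gives the proof. Compared with \cite[Thm.~8]{RC}, the precision enters only through its logarithm and $\|A\|$ does not enter at all. The examples of Thm.~\ref{thm:lower} have polynomial precision, so the exponent of $nt$ cannot be lowered below $d$.

\section{Applications}\label{sec:app}

\paragraph{Beliefs in the sum-product algorithm} The belief at a node of a graphical model is the normalized product of its incoming messages. Suppose that there are $n$ of them, each a PSD model with $t$ base points. For a scalar variable, Thm.~\ref{thm:line} represents the belief within total variation $\eps$ with $O(nt\log(nt/\eps))$ points, however strongly the messages conflict. For a variable in $\R^2$, two messages may already force order $t^2$ points.

\paragraph{Joint laws} For the joint law of many variables, exponential size requires no specially designed factors.

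\begin{corollary}[Non-Gaussian noise]\label{cor:noise}
Let $\xi_1,\dots,\xi_d$ be independent with a common non-Gaussian density $w$ on $\R$. Let $p$ be the density of $(X_1,\dots,X_d)$, where
\[
X_j=f_j(X_1,\dots,X_{j-1})+\sigma_j(X_1,\dots,X_{j-1})\,\xi_j
\]
for measurable $f_j$ and $\sigma_j>0$. Then $\kappa(w)<1$, and every PSD density $q$ with $m$ base points satisfies $\mathrm{TV}(p,q)\ge1-\sqrt{m\,\kappa(w)^d}$.
\end{corollary}

Indeed, Prop.~\ref{prop:kappa} gives $\kappa(w)<1$ and $\kappa(p)\le\kappa(w)^d$, and Thm.~\ref{thm:ineq} applies. The corollary covers independent variables and trajectories of nonlinear state-space models.

\section{Discussion}

In the worst case, the sizes of Gaussian PSD models multiply until the number of factors reaches the dimension, and grow polynomially afterwards. Compression of arbitrary products to nearly linear size is possible on the line and in no higher dimension.

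\paragraph{Future Directions} Three questions remain. $i)$ For $n>d\ge2$ we place the exponent of $nt$ between $d$ and $2d$. By the second part of Thm.~\ref{thm:fixed}, an exponent of $t$ above $d$ would have to come from factors that are not mixtures. $ii)$ We do not know the optimal logarithmic factor in Thm.~\ref{thm:line}. $iii)$ Our upper bounds show that small models exist, and we have not studied the cost or numerical stability of computing them.

\newpage
\appendix
\numberwithin{equation}{section}
\noindent{\LARGE\bfseries Appendix}
\medskip

\noindent The proofs are divided into four parts.
\begin{itemize}[itemsep=0em]
\item Appendix~\ref{app:lower} proves the lower bounds and is independent of the rest.
\item Appendix~\ref{app:tools} develops the tools shared by the two upper bounds.
\item Appendix~\ref{app:line} proves Thm.~\ref{thm:line}.
\item Appendix~\ref{app:fixed} proves Thm.~\ref{thm:fixed}.
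\end{itemize}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Thm.~\ref{thm:ineq}}\label{app:ineq}

Let $Q$ be either $\R^d$ or $[-1,1]^d$, and let $\Omega=Q/\sqrt2$. The map $(x,y)\mapsto(u,v)$ is orthogonal. If $u,v\in\Omega$ then $x,y\in Q$, and if $x,y\in Q/2$ then $u,v\in\Omega$.

\paragraph{Step 1. Domination by a product}
Write $q$ as in \eqref{eq:form} and put $e_i(u)=\exp(\la_i\cdot u/\sqrt2-u^\top Hu/2)$. Since $x^\top Hx+y^\top Hy=u^\top Hu+v^\top Hv$,
\[
q(x)e^{-y^\top Hy}=\Big|\sum_{i=1}^ma_ie_i(u)e_i(v)\Big|^2 .
\]
Let $(\varphi_j)$ be an orthonormal basis of the span of the $e_i$ in $L^2(\Omega)$, and rewrite the last sum as $\sum_jb_j(u)\varphi_j(v)$. Put $\alpha=(\sum_j|b_j|^2)^{1/2}$ and $\beta=(\sum_j\varphi_j^2)^{1/2}$ on $\Omega$, and extend both by zero. By Cauchy--Schwarz,
\begin{equation}\label{eq:dom}
\sqrt{q(x)}\,e^{-y^\top Hy/2}\le\alpha(u)\beta(v)\qquad(u,v\in\Omega).
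\end{equation}
Orthonormality gives $\|\beta\|_2^2\le m$ and
\[
\|\alpha\|_2^2=\iint_{\Omega^2}q(x)e^{-y^\top Hy}\,du\,dv\le\int_Qq\int_Qe^{-y^\top Hy}\,dy .
\]

\paragraph{Step 2. Testing against $p$}
The function $h(y)=e^{-y^\top Hy/2}\mathbf 1_{Q/2}(y)$ is log-concave. Multiply \eqref{eq:dom} by $\sqrt{p(x)}h(y)$ and integrate over $x,y\in Q/2$:
\[
\|h\|_2^2\int_{Q/2}\sqrt{pq}\le\langle K_{\sqrt p,h}\beta,\alpha\rangle\le\kappa(p)^{1/2}\|h\|_2\|\alpha\|_2\|\beta\|_2 .
\]
The ratio $\|h\|_2^{-2}\int_Qe^{-y^\top Hy}dy$ equals $1$ for $Q=\R^d$. For the cube it is at most $2^d$, by the substitution $y=2y'$. Both claims follow. \qed

\subsection{Proof of Prop.~\ref{prop:kappa}}\label{app:kappa}

\paragraph{Part (a)} Translating $\psi$ or $h$ translates $u$ and $v$. Applying the same invertible linear map to $x$ and $y$ applies it to $u$ and $v$. With the usual Jacobian factors, these operations preserve $\|K_{\psi,h}\|$ and the class of admissible $h$.

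\paragraph{Part (b)} Let $\kappa_2$ be the supremum in the statement. For an admissible $h$ and non-negative unit vectors $\alpha,\beta\in L^2$, consider $\iint\sqrt{p(x)}h(y)\alpha(u)\beta(v)$. Split every variable into two blocks, and let a bar denote the $L^2$ norm in the second block. Each $h(y_1,\cdot)$ is log-concave, so the integral over $(x_2,y_2)$ is at most
\[
\kappa_2^{1/2}\sqrt{p_1(x_1)}\;\bar h(y_1)\,\bar\alpha(u_1)\,\bar\beta(v_1).
\]
The functions $\bar h,\bar\alpha,\bar\beta$ have unit norm, and $\bar h$ is log-concave because marginals of log-concave functions are log-concave \cite{P}. The remaining integral is therefore at most $(\kappa_2\,\kappa(p_1))^{1/2}$.

\paragraph{Two estimates on the line} Let $h$ be admissible on $\R$. We may take it upper semicontinuous and translate it so that its maximum is at $0$. Write $h(0)^2=1/\sigma$. If $h(y)^2=e^{-s}/\sigma$, log-concavity between $0$ and $y$ gives $1\ge\frac{|y|}\sigma\int_0^1e^{-s\theta}d\theta\ge\frac{|y|}{\sigma(1+s)}$. Hence
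\begin{equation}\label{eq:env}
h(y)^2\le\sigma^{-1}e^{1-|y|/\sigma},\qquad\|h\|_\infty=\sigma^{-1/2},\qquad\|h\|_1\le4\sqrt{e\sigma}.
\end{equation}
The Hilbert--Schmidt bound and Schur's test give
\begin{equation}\label{eq:schur}
\|K_{\psi,h}\|\le\min\big\{\|\psi\|_2,\ \sqrt2\|\psi\|_1\|h\|_\infty,\ \sqrt2\|\psi\|_\infty\|h\|_1\big\}.
\end{equation}

\paragraph{Part (c)} Suppose that $\|K_{\sqrt w,h_j}\|\to1$. Approximating $\sqrt w$ in $L^2$ by a function in $L^1\cap L^\infty$, we see from \eqref{eq:env} and \eqref{eq:schur} that the scales $\sigma_j$ eventually stay in a compact subset of $(0,\infty)$. Each $h_j$ is monotone on both half-lines. By Helly's selection theorem and \eqref{eq:env}, a subsequence converges in $L^2$ to some $h$. The operator and Hilbert--Schmidt norms of $K_{\sqrt w,h}$ both equal one, so it has rank one. Thus, for independent $X\sim w$ and $Y\sim h^2$, the variables $X+Y$ and $X-Y$ are independent. By the Kac--Bernstein theorem, which requires no moment assumptions \cite[Ch.~3]{KLR}, $X$ is Gaussian.

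\paragraph{Part (d)} Let $\mu_i$ be the means and $\psi_i$ the square roots of the components, so $\|\psi_i\|_1=(8\pi)^{1/4}$. Put $K_i=K_{\psi_i,h}$. Since $\sqrt w\le N^{-1/2}\sum_i\psi_i$ and all kernels are non-negative, it suffices to bound $\|\sum_iK_i\|$.

If $\sigma\ge16N^2$, then \eqref{eq:schur} gives $\|K_i\|\le4\sigma^{-1/2}\le1/N$, and the sum has norm at most $1$. Otherwise consider the disjoint intervals $I_i=\{u:|\sqrt2u-\mu_i|<\Delta/2\}$. Restricting each $K_i$ to $I_i\times I_i$ and summing gives a block-diagonal operator of norm at most $1$. Outside $I_i\times I_i$ we have $|x-\mu_i|\ge\Delta/4$ or $|y|\ge\Delta/4$. The squared Hilbert--Schmidt norm of the rest of $K_i$ is thus at most
\[
2e^{-\Delta^2/32}+2e^{1-\Delta/(4\sigma)}\le9e^{-\Delta/(64N^2)}.
\]
Hence $\|\sum_iK_i\|\le1+3Ne^{-\Delta/(128N^2)}$ in both cases. \qed

\subsection{Proofs of Thm.~\ref{thm:lower} and Thm.~\ref{thm:plane}}\label{app:examples}

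\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $\Delta\ge1$. For each coordinate $s$, split $\{1,\dots,n_s(t-1)\}$ into $n_s$ consecutive blocks of length $t-1$. To each block associate the factor
\[
e^{-|x|^2/(2n)}\sum_S\exp\Big(\sum_{i\in S}\big(\Delta x_s-(i-\tfrac12)\Delta^2\big)\Big),
\]
where $S$ runs over the $t$ initial segments of the block, including the empty one. This is a mixture of $t$ Gaussians with covariance $nI$ and means of norm at most $T\Delta$. The product of all $n$ factors is
\[
\prod_{s=1}^d\ \sum_S e^{-\Delta^2E(S)}\,e^{-(x_s-\Delta\#S)^2/2},\qquad E(S)=\sum_{i\in S}i-\sum_{i=1}^{\#S}i,
\]
where $S$ now runs over unions of initial segments of the $n_s$ blocks. We have $E(S)=0$ for the $N_s=1+n_s(t-1)$ sets $\{1,\dots,j\}$, and $E(S)\ge1$ for all the others.

Consequently $p=(1-\theta)p^0+\theta p'$, where $\theta\le t^ne^{-\Delta^2}$, $p'$ is a density, and $p^0$ is a tensor product of mixtures as in Prop.~\ref{prop:kappa}(d), with $N_s\le T$ components. By Thm.~\ref{thm:ineq}, Prop.~\ref{prop:kappa}(b,d) and $N\le t^n$,
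\[
B(p,q)\le B(p^0,q)+\sqrt\theta\le\sqrt{\frac mN}\,\Big[\big(1+3Te^{-\Delta/(128T^2)}\big)^d+t^ne^{-\Delta^2/2}\Big].
\]
For $\Delta=CT^2\log(2dT/\delta)$ the bracket is at most $\sqrt{1+\delta}$. Shrinking space by the factor $T\Delta$ puts the base points in the cube and gives precision $\tau=T^2\Delta^2/(4n)$. Finally, choose all $n_s\le1$ if $n\le d$, and all $n_s\ge\lfloor n/d\rfloor$ if $n\ge d$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:plane}]
Let $\Delta=128t^2\log(300t)$ and $\varsigma=1/(4t\Delta)<10^{-4}$. Let $w$ be the uniform mixture of the Gaussians with means $\mu_i=i/(4t)$, $1\le i\le t$, and variance $\varsigma^2$. Let $\gamma$ be the standard normal density. Then $w/\gamma$ is a positive combination of $t$ Gaussians with means $\mu_i/(1-\varsigma^2)$ and variance $\varsigma^2/(1-\varsigma^2)$. Its integral is
\[
I=\frac1t\sum_{i=1}^t\sqrt{\frac{2\pi}{1-\varsigma^2}}\;e^{\mu_i^2/(2-2\varsigma^2)}\in[2.5,\,2.6].
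\]
Set $p_1(x)=I^{-1}(w/\gamma)(x_1)\gamma(x_2)$ and $p_2(x_1,x_2)=p_1(x_2,x_1)$. These densities have precisions $O(\varsigma^{-2})$ and coefficients $O(\varsigma^{-1})$. Their product is $Zp^0$, where $p^0=w\otimes w$ and $Z=I^{-2}\in[1/7,0.16]$. By Prop.~\ref{prop:kappa}, $\kappa(p^0)\le1.01^4/t^2\le1.05/t^2$.

Let $\tilde p$ be as in the statement, with $m$ base points, and put $q=\tilde p/Z$. Then $\|p^0-q\|_{L^1(Q)}\le1/4$. Hence $\int_Qq\le5/4$ and
\[
\int_{Q/2}\sqrt{p^0q}\ge\int_{Q/2}\min(p^0,q)\ge0.99-0.25 .
\]
Now \eqref{eq:local} gives $0.74^2\le5.25\,m/t^2$, so $m\ge t^2/10$. Lastly, \eqref{eq:RC} bounds the $L^1(Q)$ error by $4\eps^2+2\eps\sqrt Z$, which is below $1/28$ for $\eps=1/30$.
\end{proof}

\section{Products in the complex domain}\label{app:tools}

Let $p\propto p_1\cdots p_n$. Write each factor as in \eqref{eq:form}, and rescale the coordinates so that the matrices $H$ sum to the identity. This does not change $\size_\eps(p)$. Then $p\propto|G|^2$ on $\R^d$, where
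\[
G(z)=F(z)e^{-z\cdot z/2},\qquad F=g_1\otimes\dots\otimes g_n,\qquad z\in\CC^d,
\]
and each $g_l$ is a non-zero vector-valued exponential sum with $t$ real exponents. Normalize so that $\max_{\R^d}|G|=1$. From now on $z=x+iy$, and
\[
U(z)=\log|F(z)|-\frac{|x|^2}2=\log|G(z)|-\frac{|y|^2}2,\qquad M(s)=\max_{z\in\CC^d}e^{U(z)-|z-s|^2/8}\quad(s\in\R^d).
\]
We have $U\le0$ on $\R^d$. The maximum exists because $e^U$ is continuous and bounded.

\begin{lemma}[Length of the product curve]\label{lm:length}
Let $d=1$ and $\hat F=F/|F|$. For all but countably many $y$,
\begin{equation}\label{eq:length}
\int_\R|\partial_x\hat F(x+iy)|\,dx\le\pi T .
\end{equation}
Moreover, for $h,r>0$,
\begin{equation}\label{eq:mass}
\iint_{|y|\le h}U_+\le\pi Th^2,\qquad\text{and}\qquad\iint_{D(z,r)}U_+\ge\frac78\pi r^4\quad\text{whenever }U(z)=r^2 .
\end{equation}
Of the normalization, only $U\le0$ on $\R$ is needed.
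\end{lemma}

\begin{proof}
Fix a horizontal line without zeros of $F$. By Crofton's formula (see \cite{EK}), the length of a curve on a unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin. Apply this to $g_l/|g_l|$, viewing its complex target space as a real one. For almost every unit vector $\theta$, the function $x\mapsto\operatorname{Re}\langle g_l(x+iy),\theta\rangle$ is a non-zero real exponential sum with at most $t$ terms, so it has at most $t-1$ zeros. The curve $g_l/|g_l|$ therefore has length at most $\pi(t-1)$. The speed of a tensor product of unit vectors is at most the sum of their speeds, which proves \eqref{eq:length}.

Next,
\[
|\partial_yU|=\frac{|\operatorname{Im}\langle F',F\rangle|}{|F|^2}=|\operatorname{Im}\langle\partial_x\hat F,\hat F\rangle|\le|\partial_x\hat F| .
\]
Integrating from the real axis gives $\int_\R U_+(x+iy)\,dx\le\pi T|y|$, and the first bound in \eqref{eq:mass} follows. For the second, $\log|F|$ is subharmonic, and the mean of $x^2/2$ on a disk of radius $r$ exceeds its central value by $r^2/8$. So the mean of $U$ on $D(z,r)$ is at least $7r^2/8$.
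\end{proof}

\begin{lemma}[Growth]\label{lm:growth}
In every dimension, $U(z)\ge|y|^2/16$ implies $U(z)\le29T$. Moreover $\|G\|_2\ge c_dT^{-d/2}$.
\end{lemma}

\begin{proof}
Let $d=1$ and $U(z)=r^2\ge y^2/16$ with $r>0$. The disk $D(z,r)$ lies in the strip of half-width $5r$, so \eqref{eq:mass} gives $\frac78r^4\le25Tr^2$. Hence $r^2\le29T$. For $d>1$, write $z=x_0+\zeta\omega$ with $\zeta\in\CC$, a real unit vector $\omega$ and a real $x_0\perp\omega$. Then apply the case $d=1$ to $\zeta\mapsto F(x_0+\zeta\omega)e^{-|x_0|^2/2}$.

For real $x$ and a real unit vector $\omega$, the function $\zeta\mapsto G(x+\zeta\omega)$ is thus bounded by $e^{30T}$ on $|\operatorname{Im}\zeta|\le1$, and by $1$ on $\R$. The three-lines theorem bounds it by $e^{30T|\operatorname{Im}\zeta|}$ on this strip. By Cauchy's estimate with radius $1/(30T)$, $G$ is $30eT$-Lipschitz on $\R^d$. So $|G|\ge1/2$ on a ball of radius $1/(60eT)$.
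\end{proof}

\begin{lemma}[From growth to base points]\label{lm:local}
Given $c_1,\dots,c_N\in\R^d$ and positive integers $J_1,\dots,J_N$, let
\[
\mathcal E=\int_{\R^d}M(s)\,\min\Big\{1,\ \min_je^{|s-c_j|^2/8-J_j/30}\Big\}\,ds .
\]
If $\mathcal E\le\eps/(C_dT^{d/2})$, then $\size_\eps(p)\le\sum_jJ_j^d$.
\end{lemma}

\begin{proof}
Let $G_s(z)=G(z)e^{-(z-s)\cdot(z-s)/4}$, so that $G=(4\pi)^{-d/2}\int G_s\,ds$ on $\R^d$.

\paragraph{Step 1. Expanding one window}
Fix $s,c\in\R^d$, and put $b=c-s$ and $\Psi(\zeta)=G_s(c+\zeta)e^{\zeta\cdot\zeta/2}$. For $\zeta=\xi+iy$, the definition of $M$ and the inequality $|\xi+b|^2\ge|\xi|^2/2-|b|^2$ give
\[
\log\frac{|\Psi(\zeta)|}{M(s)}\le-\frac{|\xi+b|^2}8+\frac{|\xi|^2}2+\frac{3|y|^2}8\le\frac{|b|^2}8+\frac{7|\zeta|^2}{16}.
\]
Put $M'=M(s)e^{|b|^2/8}$, and let $\Psi_j$ be the homogeneous part of degree $j$ in the Taylor series of $\Psi$. For $j\ge1$, Cauchy's estimate on complex lines gives $|\Psi_j(\xi)|\le M'|\xi|^j(\frac{7e}{8j})^{j/2}$. Also $|\xi|^je^{-15|\xi|^2/32}\le(\frac{16j}{15e})^{j/2}$ and $(14/15)^{1/2}\le e^{-1/30}$. Therefore
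\[
|\Psi_j(\xi)|\,e^{-|\xi|^2/2}\le M'e^{-j/30}e^{-|\xi|^2/32}\qquad(j\ge0).
\]
Summing over $j\ge J$, we obtain a real vector-valued polynomial $P$ of degree less than $J$ with $\|G_s-Pe^{-|\cdot-c|^2/2}\|_2\le C_dM'e^{-J/30}$. The case $J=0$, $c=s$ reads $\|G_s\|_2\le C_dM(s)$.

\paragraph{Step 2. Assembling the model}
Let $W$ be the finite-dimensional space of functions $\sum_jP_j(x)e^{-|x-c_j|^2/2}$ with $\deg P_j<J_j$. By Minkowski's inequality, Step 1 and Lemma~\ref{lm:growth},
\[
\dist(G,W)\le(4\pi)^{-d/2}\int\dist(G_s,W)\,ds\le C_d\,\mathcal E\le\tfrac\eps2\|G\|_2 .
\]
A polynomial of degree less than $J$ times $e^{-|x-c|^2/2}$ is a combination of derivatives of this Gaussian in $c$, of order less than $J$. These derivatives are $L^2$ limits of finite differences on the grid $c+h\{0,\dots,J-1\}^d$ as $h\to0$. Hence some $\tilde G=\sum_ia_ie^{-|x-x_i|^2/2}$ with at most $\sum_jJ_j^d$ terms satisfies $\|G-\tilde G\|_2\le\eps\|G\|_2$. The angle in $L^2$ between $|G|$ and $|\tilde G|$ then has sine at most $\eps$. Its cosine is $B(p,q)$ for the PSD density $q\propto|\tilde G|^2$.
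\end{proof}

\section{Compression on the line}\label{app:line}

In this appendix $d=1$. We first bound a logarithmic derivative, and then cover the set where $M$ is not negligible.

\begin{lemma}\label{lm:area}
If $\ell\ge1$ and $|G|\le e^\ell|G(z_0)|$ on $D(z_0,2r)$, then $\iint_{D(z_0,r)}|G'|/|G|\le Cr\ell$.
\end{lemma}

\begin{proof}
Only holomorphy is used, so we may assume $z_0=0$ and $r=1$. The subharmonic function $f=\log(|G|/|G(0)|)-\ell$ is non-positive on $D(0,2)$ and $f(0)=-\ell$. Its $L^1$ norm on this disk is therefore at most $4\pi\ell$. Testing against a cutoff shows that the positive measure $\Delta f$ has mass at most $C\ell$ on $D(0,3/2)$. There, $f$ is the logarithmic potential of this mass plus a harmonic function of $L^1$ norm at most $C\ell$. Hence $\iint_{D(0,1)}|\nabla f|\le C\ell$. Away from the zeros of $G$, direct differentiation gives
\[
|G'|^2/|G|^2=|\nabla f|^2+\tfrac12\Delta f .
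\]
By Cauchy--Schwarz, the integral of $\sqrt{\Delta f}$ over this part of $D(0,1)$ is at most $C\sqrt\ell$.
\end{proof}

\begin{lemma}[Covering]\label{lm:cover}
Let $L\ge\log(2T)$ and $S_L=\{s\in\R:M(s)\ge e^{-L}\}$. There are finitely many centers $c_j\in\R$ and radii $r_j\ge\sqrt L$, with $\sum_jr_j^2\le CTL$, such that every $s\in S_L$ satisfies
\[
|s-c_j|\le Cr_j\qquad\text{and}\qquad\log M(s)\le4r_j^2
\]
for some $j$. In particular $|S_L|\le CTL$.
\end{lemma}

\begin{proof}
Note that $L\ge1$. For $s\in S_L$, let $z_s$ attain the maximum defining $M(s)$. Then
\begin{equation}\label{eq:zs}
-L\le\log M(s)\le U(z_s),\qquad|z_s-s|^2\le8\big(U(z_s)+L\big).
\end{equation}
Call $s$ \emph{heavy} if $U(z_s)\ge L$, and \emph{light} otherwise.

\paragraph{Step 1. Heavy points}
Write $U(z_s)=r(s)^2$. By \eqref{eq:zs}, $|z_s-s|\le4r(s)$, so Lemma~\ref{lm:growth} gives $r(s)^2\le29T$. Thus $r(s)\in[\rho,2\rho)$ for one of at most $C\log(2T)\le CL$ values $\rho=2^i\sqrt L$, $i\ge0$.

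Fix $\rho$, and consider a $20\rho$-separated family of heavy points with $r(s)\in[\rho,2\rho)$. The disks $D(z_s,r(s))\subset D(s,10\rho)$ are disjoint and lie in the strip $|y|\le10\rho$. By \eqref{eq:mass}, the family has at most $115T/\rho^2$ members. Take a maximal family as centers, each with radius $\rho$. Every value of $\rho$ contributes at most $115T$ to $\sum_jr_j^2$.

\paragraph{Step 2. A good vertical segment near each light point}
Let $h=\sqrt L$. For light $s$ we have $|z_s-s|\le4h$, $M(s)\le e^L$ and $|G(z_s)|\ge e^{-L}$. On $D(z_s,12h)\subset D(s,16h)$, the definition of $M$ gives $\log|G|\le L+\frac58(16h)^2=161L$. By Lemma~\ref{lm:area}, the integral of $|G'|/|G|$ over $D(z_s,6h)$ is at most $C_1hL$, with $C_1$ absolute. This disk contains the square $[s,s+h]\times[0,h]$. We can therefore choose $x(s)\in[s,s+h]$ such that $G$ has no zero with real part $x(s)$ and
\begin{equation}\label{eq:segment}
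\int_0^h\frac{|G'|}{|G|}\big(x(s)+iy\big)\,dy\le C_1L .
\end{equation}

\paragraph{Step 3. Separated light points use up length}
Let $s_1<\dots<s_N$ be light points with gaps at least $(4C_1+5)h$. Put $x_j=x(s_j)$, so $x_{j+1}-x_j\ge(4C_1+4)h$. The unit vector $\hat G=G/|G|$ equals $e^{-ixy}\hat F$ and satisfies $|\partial_y\hat G|\le|G'|/|G|$. Hence
\[
\langle\hat F(x_{j+1}+iy),\hat F(x_j+iy)\rangle=e^{i(x_{j+1}-x_j)y}\chi_j(y),
\]
where $\chi_j(y)=\langle\hat G(x_{j+1}+iy),\hat G(x_j+iy)\rangle$. We have $|\chi_j|\le1$, and $\int_0^h|\chi_j'|\le2C_1L$ by \eqref{eq:segment}. Integration by parts gives
\[
\Big|\int_0^he^{i(x_{j+1}-x_j)y}\chi_j(y)\,dy\Big|\le\frac{2+2C_1L}{(4C_1+4)h}\le\frac h2 .
\]
Since $|a-b|\ge|1-\langle a,b\rangle|$ for unit vectors,
\[
\int_0^h\big|\hat F(x_{j+1}+iy)-\hat F(x_j+iy)\big|\,dy\ge\frac h2 .
\]
Summing over $j$ and using \eqref{eq:length} gives $N-1\le2\pi T$. Take a maximal such family as centers, each with radius $h$. It contributes at most $(2\pi T+1)L$ to $\sum_jr_j^2$.
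\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:line}]
Let $L\ge\log(2T)$ and take the centers and radii of Lemma~\ref{lm:cover}. Set $J_j=\lceil C_2r_j^2\rceil$. For a large enough absolute $C_2$, the integrand of $\mathcal E$ in Lemma~\ref{lm:local} is at most $e^{-L}$ on $S_L$. Elsewhere it is at most $M(s)$. Applying the measure bound of Lemma~\ref{lm:cover} at each level,
\[
\mathcal E\le e^{-L}|S_L|+\sum_{i\ge0}e^{-L-i}|S_{L+i+1}|\le CTLe^{-L}.
\]
For $L=C\log(2T/\eps)$, Lemma~\ref{lm:local} applies and gives $\size_\eps(p)\le\sum_jJ_j\le CTL$.
\end{proof}

\section{Compression in fixed dimension}\label{app:fixed}

For a non-zero vector-valued sum $g(z)=\sum_{i=1}^ta_ie^{\la_i\cdot z}$ with real exponents, define
\[
V_g(x)=\log\sup_{y\in\R^d}\frac{|g(x+iy)|}{(1+|y|)^t}\in\R .
\]
Unlike $\log|g|$, this function is close to a maximum of $t$ affine functions, regardless of cancellation.

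\begin{lemma}[Piecewise affine approximation]\label{lm:trop}
For every $\rho\in(0,1]$ there are $b_i\in[-\infty,\infty)$ such that $\phi(x)=\max_i(b_i+\la_i\cdot x)$ satisfies
\[
\phi(x)-\rho|x|\le V_g(x)\le\phi(x)+\rho|x|+C_d\,t\log(2t/\rho)\qquad(x\in\R^d).
\]
\end{lemma}

\begin{proof}
Set $b_i=\inf_{x'}\big(V_g(x')-\la_i\cdot x'+\rho|x'|\big)$. The left inequality is then immediate.

\paragraph{Step 1. Splitting the exponents}
Fix a smooth $\chi$ supported in $[-1,1]^d$ whose integer translates sum to one, and such that $|\partial^\alpha\chi|\le(C_dJ)^{2J}$ whenever $J\ge1$ and $|\alpha|\le J$. For instance, convolve the indicator of $[-\frac12,\frac12]^d$ with a normalized tensor product of the bumps $e^{-1/(1-4\tau^2)}\mathbf 1_{|\tau|<1/2}$. Let $h=\rho/(4\sqrt d)$, and for $\nu\in\mathbb Z^d$ let
\[
g_\nu(z)=\sum_j\chi(\la_j/h-\nu)\,a_je^{\la_j\cdot z}.
\]
Then $g=\sum_\nu g_\nu$, with at most $2^dt$ non-zero terms. Fix one of them, and an exponent $\la_i$ in the support of $\chi(\cdot/h-\nu)$. This support has diameter at most $\rho/2$.

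\paragraph{Step 2. Comparing two real points}
Given $x,x'\in\R^d$, put $\xi=x-x'$ and write
\[
\mu(\la)=\chi(\la/h-\nu)e^{\la\cdot\xi}=\int\hat\mu(\omega)e^{i\la\cdot\omega}d\omega .
\]
Then $g_\nu(x+iy)=\int\hat\mu(\omega)\,g(x'+i(y+\omega))\,d\omega$, and so
\[
\frac{|g_\nu(x+iy)|}{(1+|y|)^t}\le e^{V_g(x')}\int|\hat\mu(\omega)|(1+|\omega|)^t\,d\omega .
\]
Let $J=t+d+1$. By Leibniz' rule, the derivatives of $\mu$ of order at most $J$ are bounded by $(C_dJ)^{2J}(h^{-1}+|\xi|)^Je^{\la_i\cdot\xi+\rho|\xi|/2}$. Also $(h^{-1}+|\xi|)^J\le(J/h)^Je^{h|\xi|}$, with $h\le\rho/2$. The support of $\mu$ has volume at most one, so
\[
(1+|\omega|)^J|\hat\mu(\omega)|\le(C_dJ/\rho)^{3J}e^{\la_i\cdot\xi+\rho|\xi|}.
\]
Since $(1+|\omega|)^{t-J}$ is integrable,
\[
\log\frac{|g_\nu(x+iy)|}{(1+|y|)^t}\le V_g(x')+\la_i\cdot(x-x')+\rho|x|+\rho|x'|+C_d\,t\log(2t/\rho).
\]
Take the infimum over $x'$, exponentiate, and sum over $\nu$.
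\end{proof}

\begin{lemma}\label{lm:sumV}
For all $x\in\R^d$, we have $\sum_{l=1}^nV_{g_l}(x)\le|x|^2/2+C_dT$.
\end{lemma}

\begin{proof}
Nazarov's inequality \cite{N} states that a sum $f(\tau)=\sum_{j=1}^t\alpha_je^{i\omega_j\tau}$ with real $\omega_j$ satisfies
\[
\sup_I|f|\le(C|I|/|E|)^{t-1}\sup_E|f|
\]
for every bounded interval $I$ and every $E\subset I$ of positive measure. Pairing with unit vectors extends it to vector coefficients.

Let $E$ be a subset of the unit ball $\mathbb B\subset\R^d$ of positive measure, and let $y\in\R^d$. The rays from $y$ that meet $\mathbb B$ fill a solid angle at most $C_d(1+|y|)^{1-d}$, and they meet it within distance $1+|y|$. By polar coordinates, one of them meets $E$ in length at least $c_d|E|$. Applying Nazarov's inequality on this ray and taking the supremum over $y$ gives
\[
e^{V_g(x)}\le(C_d/|E|)^t\sup_{y'\in E}|g(x+iy')| .
\]
Thus, for $s\ge0$, the set of $y\in\mathbb B$ with $\log|g(x+iy)|\le V_g(x)-st$ has measure at most $C_de^{-s}$. The mean of $\log|g(x+iy)|$ over $\mathbb B$ is therefore at least $V_g(x)-C_dt$. Sum this over the factors. By Lemma~\ref{lm:growth}, $\log|F(x+iy)|\le|x|^2/2+29T$ for $y\in\mathbb B$, which concludes the proof.
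\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:fixed}]
We first find $N\le T^d$ points $c_j\in\R^d$ such that
\begin{equation}\label{eq:majorant}
U(x+iy)\le\Lambda+\frac{|y|^2}8-\min_j\frac{|x-c_j|^2}4,
\end{equation}
with $\Lambda=C_dT\log(2T\eta_+)$ in general and $\Lambda=\frac n2\log t$ for mixtures.

\paragraph{Step 1. General factors}
After the rescaling of Appendix~\ref{app:tools}, a sum of one exponent from each factor has the form $(\sum_lH_l)^{-1/2}\sum_lH_lx_l$ with $x_l\in[-1,1]^d$. Its norm is at most $R=\sqrt{2dn\eta_+}$. Apply Lemma~\ref{lm:trop} to each $g_l$ with $\rho=1/(nR)$, and let $\Phi=\sum_l\phi_l$.

By \cite[Thm.~3.6]{MRZ}, a sum of $n$ maxima of $t$ affine functions on $\R^d$ has at most $\sum_{i=0}^d\binom ni(t-1)^i\le T^d$ linear regions. Hence $\Phi(x)=\max_{j\le N}(\beta_j+c_j\cdot x)$, with $N\le T^d$ and $|c_j|\le R$. Lemmas~\ref{lm:trop} and~\ref{lm:sumV} give $\Phi(x)\le|x|^2/2+|x|/R+C_dT$. At $x=c_j$ this yields $\beta_j+|c_j|^2/2\le C_dT$. The upper bound of Lemma~\ref{lm:trop} now gives
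\[
U(x+iy)\le C_dT\log(2TR)+T\log(1+|y|)+\frac{|x|}R-\min_j\frac{|x-c_j|^2}2 .
\]
For every $j$ we have $|x|/R\le2+|x-c_j|^2/4$, and $T\log(1+|y|)\le T\log(1+8T)+|y|^2/8$. This proves \eqref{eq:majorant}.

\paragraph{Step 2. Mixtures}
Here $|g_l(x+iy)|^2=\sum_i|a_{l,i}|^2e^{2\la_{l,i}\cdot x}$. Take $\phi_l(x)=\max_i(\log|a_{l,i}|+\la_{l,i}\cdot x)$ and define $\Phi,\beta_j,c_j$ as above. Then $\Phi(x)\le\log|F(x+iy)|\le\Phi(x)+\frac n2\log t$. Since $U\le0$ on $\R^d$, we get $\beta_j+|c_j|^2/2\le0$, and \eqref{eq:majorant} follows.

\paragraph{Step 3. Choosing the degree}
Let $r(s)=\min_j|s-c_j|$. From \eqref{eq:majorant} we get $M(s)\le e^{\Lambda-r(s)^2/12}$. Use Lemma~\ref{lm:local} with all $J_j=J$. Since $\min(1,a)\le\sqrt a$,
\[
\mathcal E\le e^{\Lambda-J/60}\int e^{-r(s)^2/48}\,ds\le C_dT^de^{\Lambda-J/60}.
\]
The choice $J=\lceil60\Lambda+C_d\log(2T/\eps)\rceil$ gives $\size_\eps(p)\le T^dJ^d$, which implies both bounds.
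\end{proof}

\end{document}
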